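# The sample-size cost of $K$-sample omnibus tests based on right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omnibus tests for comparing survival distributions are usually justified by consistency and simulation. This work determines how many subjects they need. Suppose that the best rank test, designed with full knowledge of the failure and censoring distributions, attains a given power with $N$ subjects per group. We construct a single test, based on sample-space partitions, that is valid in finite samples under arbitrary unequal censoring. It attains the same power with $N^{7/4}$ subjects, up to logarithmic factors, against every continuous alternative. The exponent is optimal for any fixed censoring distributions, however light the censoring, whereas for two uncensored samples it is at most $3/2$. More precisely, if the hazards cross fewer than $s$ times and the hazard ratios consist of $m$ monotone pieces, the optimal sample size is
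$$N\min\{m,\ m^{1/2}N^{1/4},\ s^{1/4}N^{1/2},\ N^{3/4}\}$$
up to logarithmic factors. The proposed test attains it without knowing $N$, $s$ or $m$.

**Keywords:** Crossing hazards; Non-proportional hazards; Omnibus test; Oracle inequality; Rank test; Right censoring; Sample-space partition.

## 1 Introduction

The logrank test is the usual tool for comparing survival distributions, and it is efficient when the hazards are proportional. When the hazards cross, or a treatment acts during only part of the follow-up, another test may need far fewer subjects. Which test is best depends on the alternative, which is rarely known in advance. The tests of Peto and Peto (1972), Lee (2007) and Yang and Prentice (2010) respond with different or data-driven weights. All of them are rank tests: they depend only on the order in which the failures and censorings of the groups occur.

Gorfine, Schlesinger and Hsu (2019) took an omnibus approach. They adapted the sample-space partition test of Heller et al. (2013) to censored data, using Kaplan–Meier estimators and the imputation–permutation scheme of Wang et al. (2010). They supported it with a consistency theorem and extensive simulations. Their partitions compare one interval with its complement. Larger partitions were studied for uncensored data by Thas and Ottoy (2004) and Heller et al. (2016), and the latter found empirically that they help when the densities intersect often. Gorfine et al. left the comparison of partitions and aggregation rules under censoring open. Behind it lies a more basic question: how many more subjects must an omnibus test use than the test one would choose if the alternative were known?

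No test has high power in all directions (Janssen, 2000), and minimax theory quantifies this over prescribed classes of alternatives (Ingster and Suslina, 2003). For uncensored data, Diakonikolas et al. (2015) treat densities with a bounded number of crossings. For censored data, Kipnis et al. (2023) study rare and weak hazard deviations, and Hung and Yu (2026) study private tests with separation in the supremum norm. Finite-sample validity under unequal censoring is available by martingale methods (ter Schure et al., 2024). These results do not compare one test with the best test for each individual alternative.

A comparison of that kind was introduced for discrete, uncensored data by Acharya et al. (2011, 2012). If a label-invariant test that knows the two distributions needs $N$ observations, their universal test needs about $N^{3/2}$, and they proved a lower bound of $N^{7/6}$. We borrow this formulation. We also borrow from Hellinger closeness testing on a given finite alphabet (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). That work contains the three-quarters power of the alphabet size, the separate treatment of light and heavy cells, and the device of hiding light cells among heavy ones. Our statistic is a relative of that of Chan et al. (2014).

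In this work we answer the question for right-censored data, up to logarithmic factors, assuming only continuous distributions and independent censoring. To our knowledge, no comparison with all rank tests was previously available in this setting. There are two main obstacles. First, no alphabet or smoothness class is given. We show that the information in the ranks of $N$ subjects per group is nevertheless bounded by a chi-squared functional of a random partition with $O(N)$ cells. Second, a matching lower bound needs a valid rank test that resolves almost $N$ cells. We show that censored observations make this possible, because they act as a clock.

## 2 $K$-sample tests based on multiscale sample-space partitions

### 2.1 Motivation and Notation

There are $K\ge2$ independent groups, each of $n$ independent and identically distributed subjects. In group $k$ the failure time is finite and has a continuous distribution, with cumulative hazard $\Lambda_k$. The censoring time is independent of it and may be infinite. It has no atoms at finite times, and its cumulative hazard is $\Gamma_k$. We observe the minimum $T$ of the two times and the failure indicator. Put
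$$y_k(t)=e^{-\Lambda_k(t)-\Gamma_k(t)},\qquad H=\sum_k(1-y_k),$$
so that $dH=\sum_k y_k(d\Lambda_k+d\Gamma_k)$. Cumulative functions are identified with their measures.

A *law* $P$ specifies all the $\Lambda_k$ and $\Gamma_k$. It is a *null law* if $\Lambda_1=\dots=\Lambda_K$. A *rank test* is a possibly randomized test that depends only on the group labels and failure indicators, listed in increasing order of $T$.

Fix a level $\alpha\in(0,1)$ and a power $1-\beta\in(\alpha,1)$. Let $N(P)$ be the smallest group size for which some rank test has power at least $1-\beta$ at $P$, and level $\alpha$ under the null laws that have the censoring distributions of $P$. This benchmark test may depend on $P$ in any way.

Some restriction such as rank invariance is necessary. If two groups fail on disjoint, finely interlaced sets, a test that knows these sets needs a bounded number of subjects, but no single test detects all such alternatives at a given sample size.

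Two numbers describe the shape of an alternative. The contrast
$$\theta_{kl}=\frac{d(\Lambda_k-\Lambda_l)}{d(\Lambda_k+\Lambda_l)}\in[-1,1]$$
is an increasing function of the hazard ratio. Let $s(P)$ be the smallest number of intervals partitioning the time axis such that, on each interval, every $\theta_{kl}$ has a version that is non-negative or non-positive. Thus $s(P)-1$ counts the crossings of the hazards. Define $m(P)$ in the same way, requiring a monotone version on each interval. Either number may be infinite. Finally, put
$$\rho(N,s,m)=\min\{m,\ m^{1/2}N^{1/4},\ s^{1/4}N^{1/2},\ N^{3/4}\}.$$

### 2.2 The Test Statistic

Split each group at random into a testing part and a reference part, each with $h=\lfloor n/2\rfloor$ subjects.

*Equalizing the risk sets.* Let $R_k(t)$ be the number at risk just before $t$ in the testing part of group $k$. Give each observed failure in that part the height $V=R_k(T)U$, with independent uniform variables $U$ on $(0,1)$.

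For a pair $k<l$ and a number $b$, retain the failures of these two groups that have $V\le2b$ and occur while $\min(R_k,R_l)\ge2b$. A retained failure has sign $+1$ in group $k$ and $-1$ in group $l$. It is *primary* if $V\le b$ and *secondary* otherwise. Both groups now produce retained failures as though each had $2b$ subjects at risk, whatever the censoring.

*Partitions.* For a number $\kappa$, draw a Poisson$(\kappa)$ number of subjects from each reference part, taking all $h$ if that number exceeds $h$. Their observed times, censored or not, cut the time axis into *fine cells*. Keeping only every $A$th cut gives a partition into *cells*. Starting from the origin, each $B$ consecutive cells form a *block*.

*Aggregation.* A *window* is a run of consecutive retained failures. Let $M_c$ be the number of primary failures of the window in cell $c$, and let $D_c$ be the sum of their signs. Put $Z_c=D_c/\sqrt{M_c}$, with $0/0=0$, and define $Z_c'$ in the same way from the secondary failures. The statistic is
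$$Q=\frac1B\sum_{\text{blocks }j}\Big(\sum_{c\in j}Z_c\Big)\Big(\sum_{c\in j}Z_c'\Big).$$
For $B=1$ this is a split-sample version of Pearson's statistic. Larger blocks accumulate differences of a common sign. When $A$ exceeds the number of cuts, there is one cell and $Q$ examines a single interval.

Let $q$ be the number of blocks that contain a failure of the window, and put $\xi=6\log(Kn)+\log(1/\alpha)$. The *partition test* rejects if
$$Q>2\sqrt{q\xi}+2\xi$$
for some pair of groups, some window, and some powers of two $b,\kappa,A,B\in[1,Kn]$. It is a rank test, it is computable in polynomial time, and it depends only on $K$, $n$ and $\alpha$.

### 2.3 Level and Power

The proofs of the following results are given in the Supplementary Materials.

**Theorem 1.** (a) For every $n\ge2$, the partition test has level $\alpha$ under every null law.

(b) There is a constant $C=C(K,\alpha,\beta)$ such that, for every law $P$ with $N=N(P)<\infty$, the partition test has power at least $1-\beta$ at $P$ whenever $n\ge3$ and
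$$n\ge C\,N\,\rho\{N,s(P),m(P)\}\,(\log n)^4 .$$
In particular, $n\ge CN^{7/4}(\log n)^4$ always suffices.

The next theorem shows that no test does essentially better, even if it uses the actual times and knows the censoring distributions.

**Theorem 2.** Fix censoring distributions $\Gamma_1,\dots,\Gamma_K$, not all identically zero. There are constants $c_0>0$, $N_0$ and $m_0$ with the following property. Let $N\ge N_0$, $1\le s\le\infty$, $m_0\le m\le\infty$, and
$$n\le c_0\,N\,\rho(N,s,m)\,(\log N)^{-3/4}.$$
Take any test with $n$ subjects per group that has level $\alpha$ under the null laws with these censoring distributions. Then there is a law $P$ with these censoring distributions, with $s(P)\le s$ and $m(P)\le m$, such that:

1. the given test has power less than $1-\beta$ at $P$;
2. some rank test with $N$ subjects per group, of level $\alpha$ under every null law, has power at least $1-\beta$ at $P$.

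Two complements follow from the same arguments.

**Proposition 3.** (a) If $K=2$ and $P$ has no censoring, Theorem 1(b) also holds under the condition $n\ge CN^{3/2}(\log n)^4$.

(b) Define $N_*(P)$ like $N(P)$, but allowing all tests. The partition test, even when restricted to its single-interval statistics, has power at least $1-\beta$ at $P$ whenever $n\ge3$ and $n\ge CN_*(P)\,m(P)(\log n)^4$.

We do not claim that the exponent in Proposition 3(a) is sharp. Its role is to show that the exponent $7/4$ is caused by censoring.

## 3 Examples

Table 1 lists special cases of Theorems 1 and 2.

**Table 1.** Optimal worst-case group size of an omnibus test, up to logarithmic factors, when the best rank test needs $N$.

| Alternatives | Group size |
|---|---|
| Hazard ratios with a bounded number of monotone pieces | $N$ |
| $m\le N^{1/2}$ monotone pieces | $Nm$ |
| $N^{1/2}\le m\le N$ monotone pieces | $N^{5/4}m^{1/2}$ |
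| No crossings, or a bounded number | $N^{3/2}$ |
| Fewer than $s\le N$ crossings | $N^{3/2}s^{1/4}$ |
| No restriction | $N^{7/4}$ |

The first row covers proportional hazards, the model of Yang and Prentice (2005), U-shaped hazard ratios, and piecewise proportional hazards with a few change points. In these cases protection against all alternatives costs only a logarithmic factor, even relative to tests that are not rank tests.

The fourth row shows that counting crossings is not enough. The cost can be of order $N^{3/2}$ even when one hazard never exceeds the other.

## 4 Discussion and Conclusions

The results give a worst-case answer to the question of which partitions to use. When the hazard ratios have at most $N^{1/2}$ monotone pieces, scanning single intervals is optimal up to logarithmic factors. Larger partitions can then improve the worst-case rate by at most such factors. Beyond that point the optimal rate is attained by partitions with about $N$ cells. When the hazards rarely cross, it is attained by adding standardized cell differences within blocks before multiplying them.

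Censoring has an indirect effect. It removes information about failure times, but it adds information to the ranks, because runs of censored observations separate clusters of failures. A test that knows the alternative can count these runs to locate each failure. Theorem 2 shows that any fixed positive amount of censoring is enough for this.

The partition test is randomized and its thresholds are conservative. We have not studied it numerically, and we make no claim that it outperforms existing tests at moderate sample sizes. The alternatives that force the larger exponents are highly irregular. Tied times, left truncation and the exact logarithmic factors are not treated here.

## Supplementary Materials

Write $L=\log n$. The letter $C$ denotes constants that depend only on $K,\alpha,\beta$ and may change from line to line.

### Preliminaries

We use the standard Poisson embedding of counting processes (see Brémaud and Massoulié, 1996). For each group, take independent Poisson processes of points $(t,v)$, $v>0$, with intensities $d\Lambda_k\,dv$ and $d\Gamma_k\,dv$. Start the number at risk $R_k$ at the group size. A point with $v\le R_k(t)$ is an observed failure or censoring, respectively, and lowers $R_k$ by one.

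This generates the data with the correct law. Given the data, the height of each observed failure is uniform on $(0,R_k)$, independently. We may therefore identify these heights with the variables $V$ of Section 2.2.

For a Poisson process $\mathcal Z$ with finite non-atomic intensity $\lambda$, we use the Mecke equation and the Poincaré inequality (Last and Penrose, 2017, Theorems 4.1 and 18.7). For $f\ge0$ and square-integrable $F$,
$$E\sum_{t\in\mathcal Z}f(t,\mathcal Z\setminus\{t\})=\int Ef(t,\mathcal Z)\,\lambda(dt),$$
$$\operatorname{var}F(\mathcal Z)\le\int E\{F(\mathcal Z\cup\{t\})-F(\mathcal Z)\}^2\lambda(dt).$$

Let $\mu$ be a finite non-atomic measure on an interval $I$, and let $\nu$ be a signed measure with $|\nu|\le\mu$. For intervals $J\subseteq I$ put
$$\psi(J)=\frac{\nu(J)^2}{\mu(J)},\qquad \phi(J)=\frac{\nu(J)^2}{1+\mu(J)} .$$
If $\mu(J)\ge1$ then $\psi(J)\le2\phi(J)$. Otherwise $\psi(J)\le|\nu(J)|\le\sqrt{2\phi(J)}$. Hence
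$$\psi\le2\phi+\sqrt{2\phi}.\tag{1}$$
For a finite set of cuts $\mathcal Z$, let $\mathcal E(\mathcal Z)=\sum_c\psi(c)$, summed over the resulting subintervals of $I$. By the Cauchy–Schwarz inequality, adding cuts cannot decrease $\mathcal E$. Also $\psi(J)\le\int_J\theta^2d\mu$, where $\theta=d\nu/d\mu$.

### Proof of Theorem 1(a)

Fix $k,l,b$. Under a null law, order the failure points of groups $k$ and $l$ with $v\le2b$ by time. Their signs are independent and fair, given their times, their primary or secondary status, and the cuts. The retained failures form an initial segment of this sequence, of length at most $n$. It therefore suffices to consider the at most $n^2$ index windows among its first $n$ points.

Fix such a window and $\kappa,A,B$, and condition as above. The two sums $S,S'$ belonging to a block are independent linear combinations of signs. In each, the squared coefficients add up to at most $B$. With $G$ standard normal and $0\le\lambda\le1/2$,
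$$Ee^{\lambda SS'/B}\le Ee^{\lambda^2S'^2/(2B)}=Ee^{\lambda GS'/\sqrt B}\le Ee^{\lambda^2G^2/2}\le e^{\lambda^2}.$$
Blocks are independent, so $Ee^{\lambda Q}\le e^{q\lambda^2}$. Taking $\lambda=\min\{\sqrt{\xi/q},1/2\}$ gives
$$\operatorname{pr}(Q>2\sqrt{q\xi}+2\xi)\le e^{-\xi}.$$
There are at most $K^2n^2(Kn)^4=(Kn)^6$ statistics, and the union bound completes the proof. ∎

### Consequences of low power

**Lemma 1.** There is a constant $b_0$ such that the following holds. Suppose that the partition test has power less than $1-\beta$ at $P$. Let $k\ne l$, let $I$ be a bounded interval with right endpoint $t$, and let $b$ be a power of two with
$$b_0\le b\le h\min\{y_k(t),y_l(t)\}/4 .$$
Put $\mu=b(\Lambda_k+\Lambda_l)$ and $\nu=b(\Lambda_k-\Lambda_l)$.

(a) For every interval $J\subseteq I$, both $\phi(J)$ and $\psi(J)$ are at most $CL$.

(b) Suppose also that $\Lambda_k(I)+\Lambda_l(I)\le2$. Let $\kappa\ge1$ be a power of two with $4K\kappa/\beta\le h$, and let $\mathcal Z$ be Poisson with intensity $\kappa H$. Then
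$$E\,\mathcal E(\mathcal Z)\le CL^2\rho\{\kappa,s(P),m(P)\}.$$

*Proof.* Write $s=s(P)$ and $m=m(P)$. By symmetry we may assume $k<l$.

*Step 1: power given the cuts.* The variables $R_k(t)$ and $R_l(t)$ are binomial with means at least $4b$. For large $b_0$, both are at least $2b$ with probability at least $1-\beta/8$. On this event, the retained failures in $I$ are exactly the failure points of the two groups in $I$ with $v\le2b$, and they form a window.

Fix the cuts and $A,B$, intersect all cells with $I$, and compute $Q$ from these Poisson points. The variables $Z_c$ and $Z_c'$ are all independent, and $Z_c'$ has the same law as $Z_c$. The count $M_c$ is Poisson with mean $\mu(c)$. Given $M_c$, the signs are independent with mean $\nu(c)/\mu(c)$. Hölder's inequality gives
$$E\sqrt{M_c}\ge\frac{(EM_c)^{3/2}}{(EM_c^2)^{1/2}}=\frac{\mu(c)}{\sqrt{1+\mu(c)}},$$
and hence $\operatorname{var}\sqrt{M_c}\le1$. Therefore $z(c)=EZ_c$ has the sign of $\nu(c)$, and
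$$z(c)^2\ge\phi(c),\qquad \operatorname{var}Z_c\le2 .$$

Let $\bar q\ge q$ be the number of blocks that meet $I$. Then
$$EQ=\frac1B\sum_j\Big\{\sum_{c\in j}z(c)\Big\}^2,\qquad \operatorname{var}Q\le4\bar q+4EQ .$$
Since $\xi\le CL$, Chebyshev's inequality shows that the test rejects with conditional probability at least $1-\beta/4$ unless
$$\frac1B\sum_j\Big\{\sum_{c\in j}z(c)\Big\}^2\le CL\sqrt{\bar q}.\tag{2}$$
Applying this with $J$ in place of $I$, with $B=1$ and no cuts, gives $\phi(J)\le CL$. With (1), this proves (a).

For (b), note that the power is less than $1-\beta$. The probability that the cuts violate (2) for some $A,B$ is therefore at most $(1-\beta)/(1-\beta/4)\le1-3\beta/4$. By Markov's inequality, all $K$ Poisson sample sizes are at most $4K\kappa/\beta$ with probability at least $1-\beta/4$. In that case there is no truncation, and the cuts of the test may be identified with $\mathcal Z$.

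So, with probability at least $\beta/2$, the number of fine cells is at most $D=C\kappa$ and (2) holds for all $A,B$. We work on this event in Steps 2 and 3. For $A\le D$, taking $B=1$ in (2) gives
$$F_A:=\sum_{\text{cells at parameter }A}\phi(c)\le CL\sqrt{D/A}.\tag{3}$$

*Step 2: general alternatives and crossings.* By (1), summing over fine cells,
$$\mathcal E\le2F_1+\sqrt2\sum_c\sqrt{\phi(c)}.\tag{4}$$
The Cauchy–Schwarz inequality and (3) give $\mathcal E\le CLD^{3/4}$.

If $s<\infty$, the fine cells that meet $I$ split into at most $2s$ runs, on each of which $z(c)$ has a constant weak sign. Write each run as a disjoint union of full blocks with $A=1$, using at most two blocks of each dyadic size $B$. Put $w=D/B\ge1$. At most $\min(4s,w)$ blocks of size $B$ are used, and $\bar q\le3w$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_c\sqrt{\phi(c)}\le\sum_c|z(c)|\le C\sum_B\big\{\min(4s,w)\,BL\sqrt w\big\}^{1/2}=C\sqrt{LD}\sum_B\Big\{\frac{\min(4s,w)}{\sqrt w}\Big\}^{1/2}.$$
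The terms of the last sum decrease geometrically on both sides of $w=4s$, so the sum is at most $Cs^{1/4}$. By (4), $\mathcal E\le CLs^{1/4}D^{1/2}$.

*Step 3: monotone pieces.* Suppose that $m<\infty$. Using dyadic level sets of $\theta$, split $I$ into at most $CmL$ intervals of two kinds. On those of the first kind, $|\theta|\le1/n$. On those of the second kind, $\theta$ has a constant sign and $\sup|\theta|\le2\inf|\theta|$.

Since $\mu(I)\le n$, the first kind contributes at most $1$ to $\int_I\theta^2d\mu$. Every subinterval $J$ of an interval of the second kind satisfies
$$\int_J\theta^2d\mu\le4\psi(J).\tag{5}$$
Part (a) now gives
$$\mathcal E\le\int_I\theta^2d\mu\le CmL^2.\tag{6}$$

For a second bound, select the at most $CmL$ fine cells that contain an endpoint of one of these intervals. The other fine cells inside an interval of the second kind form a run. Write this run as a disjoint union of cells at dyadic parameters $A$, using at most two for each $A$, and select these cells too. For each $A$, at most $CmL$ cells have been selected. By (5), (1) and (3),
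$$\mathcal E\le1+4\sum_A\sum_{\text{selected }c}\psi(c)\le1+C\sum_A\big(F_A+\sqrt{mLF_A}\big)\le CL\big(D^{1/2}+m^{1/2}D^{1/4}\big).$$
Use this bound if $m\ge D^{1/2}$, and (6) otherwise. In both cases $\mathcal E\le CL^2m^{1/2}D^{1/4}$. Together with Step 2 and (6), this shows that
$$\operatorname{pr}\{\mathcal E(\mathcal Z)\le CL^2\rho(\kappa,s,m)\}\ge\beta/2.\tag{7}$$

*Step 4: the expectation.* A new cut that splits a cell into $c_1$ and $c_2$ increases $\mathcal E$ by an amount between $0$ and $\psi(c_1)+\psi(c_2)$. The latter is at most $CL$ by (a). The Poincaré inequality and the Mecke equation give
$$\operatorname{var}\mathcal E\le CL\int_I E\{\psi(c_1)+\psi(c_2)\}\,\kappa H(dt)\le CL\,E\mathcal E .$$
If $E\mathcal E$ exceeds twice the bound in (7), Chebyshev's inequality gives $\beta/2\le CL/E\mathcal E$, so that $E\mathcal E\le CL$. In either case (b) follows. ∎

### The information in the ranks

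The *pattern* of a collection of point processes is the list of the types of their points in time order.

**Lemma 2.** Let $\Pi_+,\Pi_-,\Pi_0$ be independent Poisson processes on $I$. Suppose that $\Pi_\pm$ have intensities $(\mu\pm\nu)/2$, and allow $\Pi_0$ to have several types of points. Suppose that the sum of all intensities is at most a finite non-atomic measure $\lambda$, and let $\mathcal Z$ be Poisson with intensity $\lambda$. Then the total variation distance between the laws of the patterns of $(\Pi_+,\Pi_0)$ and $(\Pi_-,\Pi_0)$ is at most $\{2E\mathcal E(\mathcal Z)\}^{1/2}$.

*Proof.* Let $U_1<U_2<\cdots$ be the points of $\Pi=\Pi_+\cup\Pi_-$, with signs $\varepsilon_i$. Let $\mathcal S$ be the pattern of $(\Pi,\Pi_0)$, which ignores the signs. Compare the law of $(\mathcal S,\varepsilon)$ with the law in which $\mathcal S$ is unchanged and the signs are replaced by independent fair signs.

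A sign with mean $\eta$ has Kullback–Leibler divergence at most $\eta^2$ from a fair sign. By the chain rule, the divergence between the two laws is at most
$$E\sum_i\{E(\varepsilon_i\mid\mathcal S,\varepsilon_1,\dots,\varepsilon_{i-1})\}^2 .$$
By Jensen's inequality, this can only increase if we also condition on $\Pi_0$ and on all $(U_j,\varepsilon_j)$ with $j\neq i$. Let $c_i$ be the cell containing $U_i$ in the partition made by all the other points. Under this conditioning, $U_i$ has law $\mu$ restricted to $c_i$ and normalized. So $\varepsilon_i$ has conditional mean $\nu(c_i)/\mu(c_i)$. By the Mecke equation, the divergence is at most
$$E\sum_i\Big\{\frac{\nu(c_i)}{\mu(c_i)}\Big\}^2=E\,\mathcal E(\Pi\cup\Pi_0)\le E\,\mathcal E(\mathcal Z).$$

The law with fair signs is invariant under reversing all signs. Pinsker's inequality and the triangle inequality therefore bound the distance between the laws of $(\mathcal S,\varepsilon)$ and $(\mathcal S,-\varepsilon)$ by $\{2E\mathcal E(\mathcal Z)\}^{1/2}$. Deleting the negative points from each gives the two patterns in the statement. ∎

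### Proof of Theorem 1(b)

Suppose that the sample-size condition holds with a large constant, but that the power is less than $1-\beta$. We construct a null law that the benchmark test cannot distinguish from $P$.

*Step 1: amplification.* Apply the benchmark test to a fixed number of disjoint random subsamples. Reject if the proportion of rejections exceeds $(\alpha+1-\beta)/2$. By Hoeffding's inequality, this gives a rank test with $M\le CN$ subjects per group that has power at least $7/8$ at $P$. Its level is at most $1/8$ under the null laws with the censoring distributions of $P$.

*Step 2: deterministic envelopes for the risk sets.* Let $W$ be the power of two with $8KM\le W<16KM$. Define
$$b_k(t)=\begin{cases}2^i,& 2^{i-1}<Wy_k(t)\le2^i,\quad i\ge0,\\ 0,& Wy_k(t)\le1/2.\end{cases}$$
The period during which some $b_k$ is positive is bounded. It splits into at most $CL$ intervals, called *epochs*, on which all the $b_k$ are constant. On the closure of an epoch $I$ with $b_k>0$,
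$$Wy_k\le b_k\le2Wy_k,\qquad \Lambda_k(I)\le\log2.\tag{8}$$

Under $P$, the number of the $M$ subjects of group $k$ with $T>t$, divided by $My_k(t)$, is a non-negative martingale with mean one. By the maximal inequality, with probability at least $1-KM/W\ge7/8$, these numbers are at most $b_k(t)$ for all $k$ and $t$.

Consider the failure and censoring points of the embedding that have $v\le b_k(t)$. Call their patterns, recorded epoch by epoch, the *enveloped data*. Given these patterns, the heights are independent and uniform, so they can be simulated. We can then go through the points in order and reconstruct the risk sets and the rank data.

If a risk set exceeds its envelope at the start of an epoch, or is non-empty after the last epoch, accept the null hypothesis. Otherwise the reconstruction is exact, and we apply the amplified test. This rule rejects with probability at least $3/4$ under $P$. Keeping the same envelopes, it rejects with probability at most $1/8$ under any null law with the same censoring distributions and a failure hazard that is finite on the epochs.

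*Step 3: the null law.* In each epoch choose a group $g$ with the largest envelope, and put $d\Lambda_0=d\Lambda_g$ there. After the last epoch let $d\Lambda_0=dt$. Let $P_0$ have common cumulative failure hazard $\Lambda_0$ and the censoring distributions of $P$. By Step 2, the laws of the enveloped data under $P$ and $P_0$ are at total variation distance at least $5/8$.

*Step 4: replacing one hazard at a time.* The enveloped data of different epochs are independent. We pass from $P$ to $P_0$ by at most $CL$ replacements. Each changes the failure intensity of one group $k\neq g$ with $b_k>0$, in one epoch $I$, from $b_k\Lambda_k$ to $b_k\Lambda_g$.

Apply Lemma 2 with these two intensities for $\Pi_\pm$, and let $\Pi_0$ consist of all the other enveloped points of the epoch. By (8), at every stage the total intensity is at most
$$\sum_l b_l(d\Lambda_l+d\Gamma_l)+Kb_g\,d\Lambda_g\le2(K+1)W\,dH\le\kappa\,dH,$$
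where $\kappa\le CN$ is a power of two.

Let $r$ be the largest power of two not exceeding $h/(16W)$, so that $r\ge n/(CN)$. Since $b_k\le b_g$, (8) shows that Lemma 1(b) applies to the pair $(k,g)$ with $b=rb_k$. The measures $\mu,\nu$ in that lemma are $r$ times those in Lemma 2, so $\mathcal E$ is also multiplied by $r$.

Write $\rho=\rho\{N,s(P),m(P)\}$. Each replacement changes the law of the enveloped data by at most $(CL^2\rho/r)^{1/2}$ in total variation. The total change is at most
$$C\,(L^4N\rho/n)^{1/2}.$$
This is less than $5/8$ when the constant in the theorem is large enough, which contradicts Step 3. ∎

### Proof of Theorem 2

Constants in this proof may also depend on the censoring distributions.

*Step 1: the design.* Put
$$\Gamma=\sum_k\Gamma_k,\qquad \gamma=\min\{\Gamma(\infty)/2,\,1/4\},\qquad d=\lfloor c_1N/\log N\rfloor,\qquad u=\frac{\gamma}{11d},$$
where $c_1$ is a small constant. Choose $0=t_0<t_1<\dots<t_{2d}$ such that $\Gamma$ increases by $u$ on $(t_{2i-2},t_{2i}-1]$ with $t_{2i}-1$ read as the index $2i-1$; that is,
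$$\Gamma(t_{2i-1})-\Gamma(t_{2i-2})=u,\qquad \Gamma(t_{2i})-\Gamma(t_{2i-1})=10u,\qquad i=1,\dots,d.$$
Call these two stretches the $i$th *short gap* and the $i$th *long gap*.

Place a *test cell* immediately after $t_{2i-1}$ and a *marker* immediately after $t_{2i}$. These are intervals so short that their total $\Gamma$-mass is at most $N^{-2}$. Failure hazards are constant on each of these intervals, zero between them, and equal to one after the last marker. On each marker, every $\Lambda_k$ increases by $u$.

Put $m'=\min(m,d)$ and $s'=\min(s,d)$. Let $\omega$ be a large constant, and put
$$a=\frac{\omega}{Nm'},\qquad \pi=\frac{m'}{4d}.$$
Note that
$$\rho(d,s,m)=\min\{m',\ m'^{1/2}d^{1/4},\ s'^{1/4}d^{1/2}\}\ge(d/N)^{3/4}\rho(N,s,m).$$
A test may ignore subjects, so it suffices to treat $n=\lfloor c_2N\rho(d,s,m)\rfloor$ for a small constant $c_2$ chosen after $\omega$. For large $m_0$ and $N_0$ we have $n\ge N$.

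Each test cell is independently *light* with probability $\pi$, and *heavy* otherwise. On a heavy cell, every $\Lambda_k$ increases by $1/n$. Under the *null prior*, every $\Lambda_k$ increases by $a$ on each light cell.

Under the *alternative prior*, divide the test cells into $s'$ runs of consecutive cells, each of size at most $2d/s'$, and give the runs independent fair signs. On a light cell, the increments of $(\Lambda_1,\dots,\Lambda_K)$ are $(2a,0,a,\dots,a)$ if its run is positive, and $(0,2a,a,\dots,a)$ if its run is negative.

Call an alternative *regular* if its number of light cells lies between $m'/8$ and $m'/3$. The prior probability of this event tends to one as $m'\to\infty$. A regular alternative satisfies $s(P)\le s$ and $m(P)\le2m'/3+1\le m$.

*Step 2: a rank test for each regular alternative.* Take $N$ subjects per group and read the rank data in order. Keep an index $i$, initially $1$, and a counter, initially $0$. Each censoring raises the counter by one. At a failure, proceed as follows.

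- If the counter is $0$, do nothing.
- If the counter lies in $[1,2Nu]$, attribute the failure to test cell $i$.
- If the counter exceeds $2Nu$, raise $i$ by one and reset the counter to $0$.

Call a failure *eligible* if it belongs to group 1 or 2, is attributed to a light cell, and occurs while $R_1,R_2\ge N/2$. Choose $q_0$ with $(2/3)^{q_0}\le\alpha$. Reject if there are at least $q_0$ eligible failures and each of the first $q_0$ comes from the group whose increment is $2a$ in the attributed cell.

Consider any null law. Given the past, and given that a failure occurs in group 1 or 2, it belongs to group 1 with probability $R_1/(R_1+R_2)$. Its eligibility and its attributed cell are determined by the past. Each eligible failure therefore comes from the predicted group with conditional probability at most $2/3$, and the test has level $\alpha$.

Now consider the regular alternative for which the test was built. Up to the end of the last marker,
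$$\Lambda_k+\Gamma_k\le\gamma+\gamma/11+d/n+\omega/N+N^{-2}<1/2$$
for large $N$. With probability tending to one, all risk sets remain at least $N/2$ until then, and no censoring falls in a test cell or a marker. While the risk sets lie in $[N/2,N]$, the embedding bounds each count below and above by the Poisson counts of points with $v\le N/2$ and $v\le N$.

For small $c_1$, the quantity $Nu$ is at least a large multiple of $\log N$. Poisson tail bounds and a union bound show that, with probability tending to one:

- every short gap contains between $1$ and $2Nu$ censorings;
- every long gap contains more than $2Nu$ censorings;
- every marker contains a failure.

On these events, the failures attributed to test cell $i$ are exactly those that occur in it, for every $i\le d$. All eligible failures then come from the predicted group. Their number is at least a Poisson count with mean at least
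$$(N/2)(2a)(m'/8)=\omega/8 .$$
Choosing $\omega$ and then $N_0$ large gives power at least $1-\beta$, uniformly over regular alternatives.

*Step 3: no test separates the priors with $n$ subjects.* The data are a function of the points of the embedding with $v\le n$. Outside the test cells, these points have the same law under both priors. Inside a test cell, they are uniform given their numbers. It therefore suffices to compare the vectors of failure-point counts $x=(x_1,\dots,x_K)$ of the test cells.

Put $\zeta=na$, which is at most $1$ for small $c_2$. Let $p_*$, $p_0$, $p_+$ and $p_-$ be the product Poisson laws with mean vectors
$$(1,\dots,1),\qquad(\zeta,\dots,\zeta),\qquad(2\zeta,0,\zeta,\dots,\zeta),\qquad(0,2\zeta,\zeta,\dots,\zeta).$$
Under the null prior, the count vectors are independent with law $p=(1-\pi)p_*+\pi p_0$. Given the signs of the runs, they are independent under the alternative prior too. A cell with sign $\sigma$ has likelihood ratio $1+\sigma f_1+f_2$ with respect to $p$, where
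$$f_1=\frac{\pi(p_+-p_-)}{2p},\qquad f_2=\frac{\pi(p_++p_--2p_0)}{2p}.$$

Under $p$, both functions have mean zero. They are orthogonal, because exchanging $x_1$ and $x_2$ preserves $p$ and $f_2$ and reverses the sign of $f_1$. Direct calculation shows that $f_1=0$ when $x_1+x_2=0$, and that $f_2=0$ when $x_1+x_2\le1$. Moreover, with $|x|=\sum_kx_k$,
$$p(x)\ge\frac{3e^{-K}}{4\prod_k x_k!},\qquad \max\{p_0(x),p_+(x),p_-(x)\}\le\frac{(2\zeta)^{|x|}}{\prod_k x_k!}.$$
Summing over $|x|\ge1$ and $|x|\ge2$, respectively, gives
$$Ef_1^2\le C\pi^2\zeta^2,\qquad Ef_2^2\le C\pi^2\zeta^4 .$$

Consider a run of $B$ cells, and let $\sigma,\sigma'$ be independent fair signs. The second moment of the likelihood ratio of the run, averaged over its sign, is
$$E_{\sigma,\sigma'}\big(1+\sigma\sigma'Ef_1^2+Ef_2^2\big)^B\le\exp\big\{BEf_2^2+B^2(Ef_1^2)^2/2\big\}.$$
Multiplying over the runs, the chi-squared divergence between the two mixtures satisfies
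$$\log(1+\chi^2)\le C\Big(d\pi^2\zeta^4+\frac{d^2\pi^4\zeta^4}{s'}\Big)\le C\omega^4\Big(\frac nN\Big)^4\Big(\frac1{dm'^2}+\frac1{d^2s'}\Big)\le C\omega^4c_2^4 .$$

Put $\delta=1-\alpha-\beta>0$. Choose $c_2$ so that the total variation distance between the mixtures is at most $\delta/3$. Then choose $m_0$ and $N_0$ so that irregular alternatives have prior probability at most $\delta/3$.

A level-$\alpha$ test has average power at most $\alpha+\delta/3$ under the alternative prior. If its power were at least $\alpha+\delta$ at every regular alternative, that average would be at least $\alpha+2\delta/3$. So its power is less than $\alpha+\delta=1-\beta$ at some regular alternative, and Step 2 supplies the required rank test. ∎

### Proof of Proposition 3

We follow the proof of Theorem 1(b), with the same notation, and suppose that the power is less than $1-\beta$.

(a) Here $r\ge\sqrt N$, and $r$ exceeds any prescribed multiple of $L^2$ when the constant is large. Suppose that $|\Lambda_1-\Lambda_2|$ first reaches $\log2$ at a time $t$ with $\max_ky_k(t)\ge1/(2W)$. Then $\min_ky_k(t)\ge1/(4W)$ and $\Lambda_1(t)+\Lambda_2(t)\le CL$. Lemma 1(a), with $b=r$ and $J=(0,t]$, gives
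$$\frac{r^2(\log2)^2}{1+CrL}\le CL,$$
which is a contradiction. Hence $y_1/y_2\in[1/2,2]$ on every epoch.

Consider one replacement, with $\mu=rb_k(\Lambda_1+\Lambda_2)$. There is no censoring, so (8) gives $\kappa H\le C\mu/r$ on the epoch $I$, and $\mu(I)\le CrN$.

Take a point at $\mu$-distance more than $1$ from both ends of $I$. Its fine cell has $\mu$-mass less than $1$ only if there is a cut within distance $1$ on each side of it. This has probability at most $C/r^2$. Therefore
$$E\sum_{c:\,\mu(c)<1}\psi(c)\le E\sum_{c:\,\mu(c)<1}\mu(c)\le2+CN/r\le C\sqrt N .$$
The other fine cells contribute at most $2F_1$. By (3) and Markov's inequality, $\mathcal E\le CL\sqrt N$ with probability at least $\beta/4$. Step 4 of Lemma 1 then gives $E\mathcal E\le CL\sqrt N$. Using this bound in the final step of the proof of Theorem 1(b) proves (a).

(b) Replace $N$ by $N_*(P)$, and let the enveloped data include the times of the points. The rule of Step 2 can then apply an arbitrary test.

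In the proof of Lemma 2, let $\mathcal S$ include all times. Given $\mathcal S$, the signs are independent with means $\theta(U_i)$, so the conclusion holds with $\int_I\theta^2d\mu$ in place of $E\mathcal E(\mathcal Z)$. By (6), each replacement costs at most $\{Cm(P)L^2/r\}^{1/2}$ in total variation, and the same contradiction follows. The bound on the integral in (6) uses only Lemma 1(a), and hence only the single-interval statistics. ∎
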